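# Rare mercy can make Stern Judging evolutionarily stable under noisy and private assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reciprocity sustains cooperation among strangers by means of reputations. Stern Judging (SJ) is among its most successful social norms when reputations are public, but it is never evolutionarily stable when individuals assess others privately and with errors. We ask whether norms arbitrarily close to SJ share this failure. We consider stochastic second-order norms in an infinite population where everyone observes every interaction. The action error rate $e_1$ is fixed, and the assessment error rate $e_2$ tends to zero. We prove that SJ is a limit of strict evolutionarily stable strategies if $0<e_1<1/4$ and the cost-benefit ratio satisfies

$$6e_1-1<\frac cb<\frac{(1-e_1)(1-4e_1)}{1-3e_1}.$$

Apart from the boundary values of $c/b$, this condition is also necessary. The stable norm differs from SJ in one respect: it approves of help given to a bad recipient with a probability of order $\sqrt{e_2}$. Its cooperation rate tends to $1-2e_1$, whereas that of SJ is $1/2$. For $0<e_1<1/6$ and small fixed $e_2$, such a norm exists even when $b/c$ is so large that no deterministic second-order norm can stabilize cooperation. Thus, rare mercy can rescue SJ, but only if actions are also subject to errors.

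## 1. Introduction

People help strangers partly because others are watching. In models of indirect reciprocity, a social norm tells each observer how to turn an observed action into a reputation. When reputations are shared, the "leading eight" norms maintain cooperation [1]. Two of them use only the donor's action and the recipient's reputation: Simple Standing (SS) and Stern Judging (SJ). They differ in a single verdict. SS approves of a donor who helps a bad recipient, and SJ condemns this donor. SJ performs especially well under public assessment [2].

Private assessment reverses this picture, because disagreements among SJ observers accumulate until their opinions are random [3, 4]. Fujimoto and Ohtsuki [5, 6] described private reputations by the distribution of "goodness", the proportion of observers who regard a given individual as good. Comparing the 16 deterministic second-order norms, they found that SS is an evolutionarily stable strategy (ESS) in a bounded range of the benefit-cost ratio, while SJ never is [6]. They later tested all the leading eight against unconditional cooperators and defectors [7].

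Less is known about private assessment with stochastic verdicts. Generous Scoring is a Nash equilibrium, but mutants are neutral against it [8, 9]. Simulations suggest that generosity in assessment does not help the leading eight [10]. Lee, Murase and Baek [11] obtained local conditions in a continuous model and pointed out the importance of how help to a bad recipient is judged. Closest to our subject, Murase and Hilbe [9] considered norms between SS and SJ. They estimated the reputation statistics of these norms by simulation and deduced stability against mutants who change their action rule. None of these studies exhibits a randomizing norm that strictly outperforms every rival assessment rule.

Here we ask whether the failure of SJ in [6] belongs to SJ alone or to a whole neighborhood of it. The question arises from the explanation given there. A norm defines two maps of goodness, one applied after cooperation and one after defection. Under SJ both have the fixed point $1/2$, so every goodness ends there. However, only assessment errors pull goodness toward this point. When they are rare, a very small change in the norm could compete with them.

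In the following, we first determine the reputation structure near SJ and find a sharp transition from random opinions to consensus. We then construct a strict ESS that approaches SJ as assessment errors vanish, and calculate how often it departs from SJ. Finally, we prove that our parameter region is exact up to its boundary. All proofs are in the Supplementary Material.

## Model

We use the model of [6] and allow stochastic norms. Each member of a well-mixed population privately regards each other member as good (G) or bad (B). In every step, a random donor meets a random recipient. Cooperation (C) costs the donor $c>0$ and gives the recipient $b>c$, while defection (D) has no effect on payoffs. The donor intends to cooperate exactly when it regards the recipient as good. It takes the opposite action with probability $0\le e_1<1/2$. We write

$$\rho=1-2e_1,\qquad \nu=c/b.$$

Everyone sees the action and independently reassesses the donor. An observer who regards the recipient as $X\in\{\mathrm G,\mathrm B\}$ and sees action $A\in\{\mathrm C,\mathrm D\}$ assigns a good reputation with probability $a^{XA}$. This probability includes an assessment error, which reverses the intended verdict with probability $0<e_2<1/2$. A *norm* is therefore any point of $[e_2,1-e_2]^4$. The 16 vertices are the deterministic norms of [6]. They include ALLG and ALLB, which always intend a good and a bad verdict, respectively.

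We describe a norm by its four probabilities of departing from the verdicts of SJ,

$$y=a^{\rm BC},\qquad \zeta_1=1-a^{\rm GC},\qquad \zeta_2=a^{\rm GD},\qquad \zeta_3=1-a^{\rm BD}.$$

Their sum is denoted by $\varepsilon$. A sequence of norms *converges to SJ* if $\varepsilon\to0$, which requires $e_2\to0$. We call $y$ the *mercy*. The norm with $\zeta_1=\zeta_2=\zeta_3=e_2$ is called *Merciful Judging*, $\mathrm{MJ}(y)$ (Table 1).

**Table 1.** Probabilities of assigning a good reputation.

| Norm | GC | BC | GD | BD |
|---|---|---|---|---|
| SJ | $1-e_2$ | $e_2$ | $e_2$ | $1-e_2$ |
| $\mathrm{MJ}(y)$ | $1-e_2$ | $y$ | $e_2$ | $1-e_2$ |
| SS | $1-e_2$ | $1-e_2$ | $e_2$ | $1-e_2$ |

We compare a wild-type norm W with a rare mutant norm M after reputations have equilibrated. The limits of a large population and rare mutants are taken before $e_2\to0$. We call W *uninvadable* if no norm earns more than W, and a *strict ESS* if every other norm earns less. Every ESS, strict or not, is uninvadable.

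## Analysis of reputation structure

Let $p_{\rm WW}$ and $p_{\rm WM}$ be the goodnesses of a wild-type individual in the eyes of wild-types and of mutants. Put $z=2p_{\rm WW}-1$ and $w=2p_{\rm WM}-1$. Let $\sigma=+1$ stand for C and $\sigma=-1$ for D. A wild-type donor who meets a recipient in state $(z,w)$ moves to the state

$$z'=\sigma z+d_\sigma(z),\qquad w'=\sigma w+\tilde d_\sigma(w),\qquad \Pr(\sigma=+1)=\frac{1+\rho z}{2},\tag{1}$$

where

$$d_+(z)=y(1-z)-\zeta_1(1+z),\qquad d_-(z)=\zeta_2(1+z)-\zeta_3(1-z).$$

A tilde always indicates the mutant's parameters. Equation (1) expresses the C-map and D-map of [6], and the equilibrium distribution of goodnesses is the stationary law of this Markov chain.

Finitely many strict contractions of a compact set, chosen with Lipschitz probabilities bounded away from zero, have a unique stationary law [12]. This applies to (1) on the square $|z|,|w|\le1-2e_2$. We denote stationary expectation by $\mathrm E$. A weak limit of stationary laws is stationary, so uniqueness also gives continuity in both norms.

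Under SJ we have $z=0$, and the cooperation rate is $1/2$. To describe nearby norms, define

$$P=(2\rho-1)y-(2\rho+1)\zeta_1-\zeta_2-\zeta_3,\qquad Q=y+\zeta_1-\zeta_2-\zeta_3.\tag{2}$$

Set $\mu=\rho^{-1}\sqrt{P/Q}$ if $P>0$ (in which case $Q>0$), and $\mu=0$ otherwise.

**Theorem 1.** *Fix $e_1$ and consider norms converging to SJ. If $e_1=0$, assume that they have the form $\mathrm{MJ}(y)$. Then $\mathrm E\big||z|-\mu\big|\to0$, and the cooperation rate is $(1+\rho^2\mu^2)/2+o(1)$. For $\mathrm{MJ}(y)$ with $y>e_2$, this rate is*

$$\max\left\{\frac12,\ 1-2e_1-\frac{2e_2}{y-e_2}\right\}+o(1).\tag{3}$$

Thus, the single peak of goodness at $1/2$ splits into two peaks at $(1\pm\mu)/2$ when $P$ becomes positive. A majority of observers then agree about each individual. Without action errors, MJ crosses this threshold at $y=5e_2$.

Only mercy can have a positive coefficient in $P$. In particular, forgiving both bad verdicts of SJ equally often ($y=\zeta_2$) gives $P<0$. This is consistent with the poor performance of assessment generosity in [10].

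## ESS norms

A mutant donor cooperates with probability $(1+\rho w)/2$. Its own centered goodness in the eyes of wild-types therefore has mean

$$\bar z_{\rm M}=\mathrm E\left[\frac{d_+(z)+d_-(z)}2+\rho w\left(z+\frac{d_+(z)-d_-(z)}2\right)\right].$$

Its payoff is $u_{\rm M}=b(1+\rho\bar z_{\rm M})/2-c(1+\rho\,\mathrm Ew)/2$. The wild-type payoff is obtained by setting $w=z$. Hence $u_{\rm M}-u_{\rm W}=\frac{b\rho}{2}\{\Pi({\rm M})-\Pi({\rm W})\}$, where

$$\Pi({\rm M})=\mathrm E[wI(z)],\qquad I(z)=\rho\left(z+\frac{d_+(z)-d_-(z)}2\right)-\nu.\tag{4}$$

Our main result concerns the region

$$6e_1-1<\nu<\frac{(1-e_1)(1-4e_1)}{1-3e_1}.\tag{5}$$

**Theorem 2.** *Fix $0<e_1<1/4$ and a compact set $J\subset[0,1)$ on which (5) holds. There is $\bar e>0$ such that, for every $e_2<\bar e$ and every $c/b\in J$, some norm $\mathrm{MJ}(y^*)$ is a strict ESS. As $e_2\to0$, uniformly on $J$, its cooperation rate tends to $1-2e_1$, and*

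$$y^*=(\kappa+o(1))\sqrt{e_2},\qquad \kappa=\frac1{e_1}\sqrt{\frac{(1-3e_1)(1-4e_1)(1-\nu)}{(1-2e_1)(1-6e_1+\nu)}}.\tag{6}$$

*The norm remains strictly stable if mutants may also choose arbitrary probabilities of intending to help good and bad recipients. The only exception is its own copy with the names G and B exchanged.*

The mutants in this theorem need not be close to SJ. For example, take $e_1=0.05$. The theorem then covers all $b/c\ge1.12$, and the cooperation rate tends to $0.9$.

When $e_1<1/6$, the set $J$ may contain $0$. A single small value of $e_2$ then works for all large $b/c$, where deterministic norms fail.

**Corollary.** *Fix $0<e_1<1/6$, and let $e_2$ be sufficiently small. Whenever*

$$\frac bc>\frac1{e_2(1-2e_1)(1-2e_2)},$$

*every deterministic norm other than ALLB is invaded by ALLG or ALLB, while $\mathrm{MJ}(y^*)$ is a strict ESS.*

## Conditions for ESS

The next theorem shows that neither the region (5) nor the form of the norm comes from our particular construction.

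**Theorem 3.** *Fix $0\le e_1<1/2$ and $b>c>0$. Suppose that a sequence of uninvadable norms converges to SJ. Then $0<e_1<1/4$, and (5) holds with weak inequalities. If also $\nu>6e_1-1$, all but finitely many of these norms have the form $\mathrm{MJ}(y)$, and $y=(\kappa+o(1))\sqrt{e_2}$.*

For $0<e_1\le1/6$, condition (5) only bounds $b/c$ from below. For $e_1>1/6$, it also requires $b/c<1/(6e_1-1)$. The region disappears at $e_1=(7-\sqrt5)/22\approx0.217$. We now give the intuition for these results.

**Mercy restores agreement:** Under SJ, an observer who dissents from the majority about the recipient also dissents about the donor. Dissent is passed on indefinitely. Mercy interrupts this process when an observer sees help given to someone it considers bad. If the majority considers that recipient good, mercy removes a dissenter. Otherwise it creates one. Help is more often given to those whom the majority likes, and for $e_1<1/4$ this bias is strong enough to build agreement.

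**Too little mercy is costly:** A mutant's assessment error is passed on for about $1/\tilde y$ steps before it is repaired. This causes a loss of order $e_2/\tilde y$.

**Too much mercy is also costly:** With action errors, donors sometimes help recipients whom the majority considers bad. A merciful observer approves of such a donor, helps it, and is condemned in turn. This causes a loss of order $e_1^2\tilde y$, because it takes two successive departures from the majority view. Balancing the two losses gives the scale $\sqrt{e_2}/e_1$. The exact constant in (6) also contains a contribution from correlated fluctuations of wild-type and mutant opinions (Section S4).

## Discussion

This study examined the neighborhood of SJ under noisy and private assessment. In the region (5), with $0<e_1<1/4$, strict ESS norms converge to SJ as $e_2\to0$. Their cooperation rate does not converge to that of SJ, because their mercy, although rare, is far more frequent than assessment errors.

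These results are compatible with [6], but two lessons drawn there for deterministic norms do not extend to stochastic ones. First, stable cooperation does not require an observer to ignore the recipient whenever the donor cooperates. Doing so with a vanishing probability can suffice. Second, action errors matter qualitatively. Without them, no sequence of uninvadable norms approaches SJ at any fixed $b/c$.

A randomizing strategy cannot be a strict best reply in a matrix game. It can be one here because the same probability is used repeatedly along a chain of judgments, which makes the payoff nonlinear. This effect is known from decision problems with imperfect recall [13]. Hellman and Cover [14] showed the value of rare random transitions in learning with finite memory, and Wilson [15] found a square-root law for them. An observer in our model is a learner with two memory states. The additional difficulty is that the opinion it must learn is generated by the norm under selection.

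Several questions remain. We have no explicit value for $\bar e$, and we have not classified stable norms far from SJ or settled the boundary of (5). Stability against rare mutants also says little about fixation in finite populations, the criterion used in [4]. Finally, it would be useful to know whether the transition in Theorem 1 survives when only some individuals observe each interaction.

In conclusion, the collapse of SJ under private assessment need not extend to the norms around it. When assessment errors are rare enough relative to action errors, a norm that is almost always stern can sustain cooperation.

---

# Supplementary Material

Throughout, $e_1$ is fixed. A prime denotes the value after one step of (1), and $\Delta F=F'-F$. "Stationarity of $F$" means the identity $\mathrm E\,\Delta F=0$. We often add a small correction to $F$ to cancel a rapidly changing term, which is the standard perturbed test function method [16]. We write $|\zeta|=\sum_i|\zeta_i|$ and

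$$\eta=2\rho\zeta_1+(1-\rho)(\zeta_2+\zeta_3).$$

For MJ, $\eta=2e_2$. If $e_1>0$, then $\eta$ and $|\zeta|$ are comparable. From (2),

$$P=(2\rho-1)Q-2\eta,\qquad \rho^2Q-P=(1-\rho)^2y+(1+\rho)^2\zeta_1+(1-\rho^2)(\zeta_2+\zeta_3).\tag{S1}$$

## S1. Calculation of the distribution of goodness

This section proves Theorem 1. Define the odd polynomial

$$\psi(z)=(y-\zeta_1-\zeta_2+\zeta_3)z-\rho Qz^3.$$

Expanding (1) gives

$$\mathrm E[2\sigma z\,d_\sigma(z)\mid z]=\psi(z)+z^2\{\rho(y-\zeta_1+\zeta_2-\zeta_3)-\varepsilon\}.$$

Since $\mathrm E[\psi(\sigma z)\mid z]=\rho z\psi(z)$, it follows that

$$\mathrm E[\Delta(z^2+\psi)\mid z]=z^2(P-\rho^2Qz^2)+R(z).\tag{S2}$$

Here $R(z)=\mathrm E[d_\sigma^2+\psi(\sigma z+d_\sigma)-\psi(\sigma z)\mid z]$ is a polynomial with coefficients $O(\varepsilon^2)$. Because $\psi'(0)=d_+(0)-d_-(0)$, its constant term is $(y-\zeta_1)^2+O(\varepsilon^4)$.

**Lemma 1.** *Suppose that $\varepsilon\to0$ and $P\ge\gamma\varepsilon$ for a fixed $\gamma>0$. There is $\delta>0$ such that, for every integer $k\ge1$,*

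$$\Pr(|z|\le\delta)=O(\varepsilon^k),\qquad \mathrm E(|z|-\mu)^{2k}=O(\varepsilon^k).$$

*Proof.* By (S1), $\gamma\varepsilon\le P\le\rho^2Q\le\varepsilon$, so $\gamma\le\mu^2\le1$. Also $y-\zeta_1\ge P$. Put $\xi=z^2+\psi(z)-\mu^2$. Then $|\Delta\xi|=O(\varepsilon|z|+\varepsilon^2)$, and (S2) becomes

$$\mathrm E[\Delta\xi\mid z]=-\rho^2Qz^2\xi+(y-\zeta_1)^2+O(\varepsilon^2|z|+\varepsilon^4).$$

Taylor's formula gives

$$\mathrm E[\Delta(\xi^{2k})\mid z]=2k\xi^{2k-1}\mathrm E[\Delta\xi\mid z]+O\big(\varepsilon^2(z^2+\varepsilon^2)(\xi^{2k-2}+\varepsilon^{2k-2})\big).$$

Choose $\delta$ small, depending only on $\gamma$. Below, $C_1$ and $C_2$ are positive constants that may change from line to line.

For $|z|\le\delta$ and small $\varepsilon$, we have $\xi\le-\gamma/2$ and $\mathrm E[\Delta\xi\mid z]\ge C_1(\varepsilon z^2+\varepsilon^2)$. The first term of Taylor's formula dominates the remainder, so

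$$\mathrm E[\Delta(\xi^{2k})\mid z]\le-C_1\varepsilon^2.$$

For $|z|>\delta$, the same expectation is at most $-C_1\varepsilon\xi^{2k}+C_2\varepsilon^2(\xi^{2k-2}+\varepsilon^{2k-2})$. By Young's inequality, this is at most $-C_1\varepsilon\xi^{2k}+C_2\varepsilon^{k+1}$.

Stationarity of $\xi^{2k}$ now yields

$$\varepsilon^2\Pr(|z|\le\delta)+\varepsilon\,\mathrm E[\xi^{2k};|z|>\delta]=O(\varepsilon^{k+1}).$$

The first claim follows because $k$ is arbitrary. The second then follows from $\mu\big||z|-\mu\big|\le|\xi|+O(\varepsilon)$. ∎

**Proof of Theorem 1:** It suffices to treat subsequences on which $P/\varepsilon\to P_0$ and $Q/\varepsilon\to Q_0$. If $P_0>0$, Lemma 1 gives the concentration of $|z|$.

Suppose that $P_0\le0$. Then $\rho^2Q_0>P_0$. For $e_1>0$, this follows from (S1). For $e_1=0$ and MJ, it follows from $Q-P=4e_2$ and $\varepsilon=P+8e_2$. Thus $z^2(P_0-\rho^2Q_0z^2)<0$ for $0<|z|\le1$. By (S2), the expectation of this function tends to zero, so $z\to0$ in probability. Also $\mu\to0$, because $P>0$ can occur infinitely often only if $P_0=0<Q_0$.

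Finally, stationarity of $z$ gives $\mathrm Ez=\rho\,\mathrm Ez^2+O(\varepsilon)$, and the cooperation rate is $(1+\rho\,\mathrm Ez)/2$. Formula (3) follows from (S1) with $Q=y-e_2$ and $\eta=2e_2$. ∎

## S2. Time evolution relative to the majority opinion

In Sections S2–S4, we assume that $e_1>0$ and that the wild-types satisfy the hypotheses of Lemma 1. Let $s=\pm1$ be the sign of $z$, with $s=1$ at $z=0$. Put

$$m=sz,\qquad n=sw.$$

These variables measure how well wild-types and mutants agree with the wild-type majority. Define $s'=\sigma s$, $m'=s'z'$ and $n'=s'w'$. The indicator of cooperation is $\chi=(1+ss')/2$. Equation (1) becomes

$$\mathrm E[s'\mid s,m,n]=\rho m,\qquad \Delta n=\tilde y\chi(s-n)+\tilde Z,\tag{S3}$$

where

$$\tilde Z=-\tilde\zeta_1\chi(s+n)-\tilde\zeta_2(1-\chi)(s+n)+\tilde\zeta_3(1-\chi)(s-n).$$

The same formula holds for $m$ with the wild-type parameters.

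For small $\varepsilon$, the variable $s'$ equals the sign of $z'$ whenever $|z|>\delta$. By Lemma 1, stationarity therefore holds for uniformly bounded functions of $(s,m,n)$ up to $O(\varepsilon^k)$, for every $k$. All mutants below satisfy $\tilde\varepsilon\ge\varepsilon^3$ or $|\tilde y|\ge y^3$. These errors are then smaller than every remainder that we display, and we omit them.

## S3. Calculation of expected payoff for arbitrary mutants

Suppose that $\rho\mu\to\beta\in(0,1)$. Let $\nu$ converge to a limit in $[0,1)$, which we also denote by $\nu$. Define

$$n_0=\frac{2\beta}{1+\beta^2},\qquad q=\frac{1-\beta^2}{1+\beta^2},\qquad \Pi_0=(1-\nu)\beta n_0.$$

The following bound is in the spirit of the likelihood-ratio bound of Hellman and Cover [14].

**Lemma 2.** *Consider mutants with $\tilde\varepsilon\ge\varepsilon^3$.*

*(a) If $\tilde y\to0$ and $|\tilde\zeta|=o(\tilde y)$, then $\Pi({\rm M})\to\Pi_0$.*

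*(b) Suppose that $\nu<\beta^2(2+q)/(2-q)$. Then $|\beta^2-\nu|<\Pi_0$ and $\limsup\Pi({\rm M})\le\Pi_0$. Moreover, $\Pi({\rm M})\to\Pi_0$ only under the conditions of (a).*

*Proof.* Pass to a subsequence on which the mutant norm converges, $\mathrm En\to\bar n$, and $\mathrm Ew\to\bar w$. Put $K=\bar n-\beta\bar w$ and $L=\bar n+\beta\bar w$. By Lemma 1, $\rho m\to\beta$ in probability, so $\mathrm Es\to\beta$. Equation (4) gives

$$\Pi({\rm M})\to\beta\bar n-\nu\bar w=\beta K+(\beta^2-\nu)\bar w.\tag{S4}$$

The conditional mean of $\chi$ is $(1+\rho ms)/2$. Hence $\mathrm E[\chi(s\pm n)]\to(2\beta\pm L)/2$ and $\mathrm E[(1-\chi)(s\pm n)]\to\pm K/2$. Stationarity of $n$ gives

$$\tilde y(2\beta-L)=\tilde\zeta_1(2\beta+L)+(\tilde\zeta_2+\tilde\zeta_3)K+o(\tilde\varepsilon).\tag{S5}$$

In case (a), this yields $L=2\beta$. Stationarity of $w$ gives $\mathrm Ew=\rho\,\mathrm E[mn]+O(\tilde\varepsilon)$, so $\bar w=\beta\bar n$. Thus $\bar n=n_0$, which proves (a).

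For (b), we need a second identity. After action $A$,

$$1+w'=\tilde a^{{\rm G}A}(1+w)+\tilde a^{{\rm B}A}(1-w).$$

At $\rho m=\beta$, the conditional means of $\chi(s'-n_0)$ and $(1-\chi)(s'-n_0)$ are $q(s-\beta)/2$ and $-q(s+\beta)/2$, respectively. Stationarity of $(1+w)(s-n_0)$ therefore gives, in the limit,

$$K-\beta q(1+\bar w)=\frac q2\left\{(\tilde a^{\rm GC}-\tilde a^{\rm BC})K-\tilde a^{\rm GD}(2\beta+L)-\tilde a^{\rm BD}(2\beta-L)\right\}.\tag{S6}$$

Suppose first that $K>0$. Then $L=K+2\beta\bar w>-2\beta$, and (S5) forces $L\le2\beta$. The right side of (S6) is consequently at most $qK/2$. We obtain

$$K\le2\beta(1-\bar w),\qquad (2-q)K\le2\beta q(1+\bar w).$$

Thus $(K,\bar w)$ lies in the triangle with vertices $(0,1)$, $(0,-1)$ and $(2\beta q,1-q)$. The values of (S4) at these vertices are $\beta^2-\nu$, $\nu-\beta^2$ and $\Pi_0$. The last is strictly the largest, because

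$$\Pi_0-(\beta^2-\nu)=q(\beta^2+\nu)>0,\qquad \Pi_0-(\nu-\beta^2)=\beta^2(2+q)-\nu(2-q)>0.$$

If instead $K\le0$, then (S4) is at most $|\beta^2-\nu|<\Pi_0$.

The limit $\Pi_0$ is therefore attained only at the third vertex. There $K>0$ and $L=2\beta$, so (S5) gives $|\tilde\zeta|=o(\tilde\varepsilon)$. Equation (S6) at that vertex requires $\tilde a^{\rm GC}-\tilde a^{\rm BC}\to1$, and hence $\tilde y\to0$. ∎

## S4. Calculation of expected payoff for nearby mutants

Lemma 2 leaves a tie among the mutants in part (a). This section resolves it. Let $0<e_1<1/4$, and from now on in this section put

$$\beta=\sqrt{2\rho-1},\qquad \mu_*=\beta/\rho,\qquad q=(1-\rho)/\rho.$$

These constants satisfy $(1+\beta^2)/2=\rho$, $\beta\mu_*=1-q$ and $1-\mu_*^2=q^2$. Define

$$A_1=\frac{(1-\nu)(1-\rho)(3\rho-1)q^2}{2\beta^2},\qquad A_2=q^2\left\{\frac{(1-\nu)\beta^2}2+\nu\rho\right\},\qquad A_3=(1-\nu)\mu_*^2.$$

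We will also use

$$A_4:=A_2-\frac{\beta^2A_1}{(3\rho-1)^2}=\frac{\rho q^2(1-6e_1+\nu)}{3\rho-1}.\tag{S7}$$

When $A_4>0$, the constant in (6) satisfies $\kappa^2=2A_3/A_4$.

**Complex parameters:** To control derivatives of the payoff, we allow the mutant's four parameters to be small complex numbers in the sector $\mathcal S=\{u\ne0:|\arg u|<\pi/3\}$. Each mutant map has the form $w\mapsto\pm(1-u)w+v$, where $u$ is the sum and $v$ the difference of two parameters. For $|u|\le1/2$, we have $|1-u|\le1-|u|/4$ and $|v|\le2|u|$. Both maps are therefore contractions of the disc $|w|\le8$.

Composing them along the past actions of the stationary wild-type chain defines a stationary $w$. The compositions converge locally uniformly in the parameters and uniformly over action sequences. Hence $\Pi({\rm M})$ is holomorphic in the mutant's parameters, and (S3) remains valid.

**Lemma 3.** *Suppose that $|\tilde y|\ge y^3$ and*

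$$\omega:=y+|\tilde y|+\frac{|\zeta|}{y}+\frac{|\tilde\zeta|}{|\tilde y|}\to0.$$

*Then, for mutant parameters in $\mathcal S$ and uniformly in $\nu\in[0,1]$,*

$$\Pi({\rm M})-\Pi({\rm W})=\Psi(\tilde y,\tilde\eta)-\Psi(y,\eta)+o(\omega),$$

*where*

$$\Psi(\tilde y,\tilde\eta)=A_1\frac{y\tilde y}{\beta^2y+\rho\tilde y}-A_2\tilde y-A_3\frac{\tilde\eta}{\tilde y}.\tag{S8}$$

*Proof.* Put $X=m-\mu_*$ and $Y=n-\mu_*$. By (S1), $\mu-\mu_*=O(\omega)$, so Lemma 1 gives $\mathrm EX^4=O(\omega^2)$. Introduce the corrected variables

$$\hat X=X+\tfrac12ys(1-\rho m^2),\qquad \hat Y=Y+\tfrac12\tilde ys(1-\rho mn).$$

Substituting $\chi(s-n)=\{s-n+s'(1-sn)\}/2$ into (S3) gives the exact identity

$$\Delta\hat Y=\tilde y\left\{g(m,n)+(s'-\rho m)H-\frac\rho2s'\Delta(mn)\right\}+\tilde Z,\tag{S9}$$

where $H=1-n(s+\rho m)/2$ and

$$g(m,n)=\rho m-\frac{n(1+\rho^2m^2)}2=(1-\rho)X-\rho Y-\rho\beta\left(\frac{X^2}2+XY\right)-\frac{\rho^2}2X^2Y.$$

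In particular, $\Delta\hat Y=O(|\tilde y|)$, and its conditional mean is $\tilde y\{g(m,n)+O(\omega)\}$. Taking ${\rm M}={\rm W}$ gives the corresponding statements for $\hat X$, with $g(m,m)=-\beta^2X+O(X^2)$.

**1. Concentration of $Y$:** We have $g=-Y(1+\rho^2m^2)/2+O(|X|)$. Stationarity of $|\hat Y|^2$ therefore gives

$$(\operatorname{Re}\tilde y)\,\mathrm E|Y|^2=O\big(|\tilde y|(\mathrm E|X|+\omega)\big).$$

Since $\operatorname{Re}\tilde y\ge|\tilde y|/2$, we obtain $\mathrm E|Y|^2\to0$. The Cauchy–Schwarz inequality then gives $\mathrm E[X^2(|X|+|Y|)]=o(\omega)$.

**2. Covariance:** At $m=n=\mu_*$, we have $H=(1-\beta s)/(2\rho)$. Since $\mathrm Es\to\beta$,

$$\frac{\mathrm E[\Delta\hat X\,\Delta\hat Y]}{y\tilde y}\to\frac{(1-\beta^2)^2}{4\rho^2}=q^2.$$

Step 1 and (S9) also give

$$\mathrm E[\hat X\Delta\hat Y]=\tilde y\{(1-\rho)\mathrm EX^2-\rho\,\mathrm E[XY]+o(\omega)\},$$

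$$\mathrm E[\hat Y\Delta\hat X]=y\{-\beta^2\mathrm E[XY]+o(\omega)\}.$$

By stationarity of $\hat X\hat Y$, these three expectations sum to zero. Thus

$$(\beta^2y+\rho\tilde y)\,\mathrm E[XY]=(1-\rho)\tilde y\,\mathrm EX^2+q^2y\tilde y+(y+|\tilde y|)\,o(\omega).$$

The case ${\rm M}={\rm W}$ yields $\mathrm EX^2=q^2y/(2\beta^2)+o(\omega)$. In the sector, $|\beta^2y+\rho\tilde y|$ is comparable to $y+|\tilde y|$. Hence

$$\mathrm E[XY]=\frac{(3\rho-1)q^2}{2\beta^2}\,\frac{y\tilde y}{\beta^2y+\rho\tilde y}+o(\omega).\tag{S10}$$

**3. Mean:** We have $\mathrm E\chi\to\rho$, $\mathrm E[\chi s]\to\beta$ and $\mathrm E[(1-\chi)s]\to0$. Together with (S3), these limits give

$$\mathrm E\tilde Z=-\mu_*\tilde\eta+o(|\tilde\zeta|),\qquad \mathrm E[s'\Delta n]=\tilde y\,\mathrm E[\chi(1-sn)]+o(\omega)=\rho q^2\tilde y+o(\omega).$$

Likewise $\mathrm E[s'\Delta m]=\rho q^2y+o(\omega)$, so $\mathrm E[s'\Delta(mn)]=\beta q^2(y+\tilde y)+o(\omega)$. Taking the expectation of (S9) and dividing by $\tilde y$, we find

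$$\rho\,\mathrm EY=\mathrm Eg(m,\mu_*)-\rho\beta\,\mathrm E[XY]-\frac{\rho\beta q^2}2(y+\tilde y)-\mu_*\frac{\tilde\eta}{\tilde y}+o(\omega).$$

**4. Payoff:** Since $zw=mn=\mu_*m+\mu_*Y+XY$, we obtain

$$\rho\,\mathrm E[zw]=C_{\rm W}+(1-\rho)\mathrm E[XY]-\frac{\beta^2q^2}2\tilde y-\mu_*^2\frac{\tilde\eta}{\tilde y}+o(\omega),$$

where $C_{\rm W}$ depends only on the wild-type. Also,

$$\mathrm Ew=\mathrm E[s'n']=\rho\,\mathrm E[zw]+\rho q^2\tilde y+o(\omega).$$

With (S10), these equations give

$$\mathrm E[w(\rho z-\nu)]=(1-\nu)C_{\rm W}+\Psi(\tilde y,\tilde\eta)+o(\omega).$$

They also show that $\mathrm E[w-z]$ and $\mathrm E[(w-z)z]$ are $O(\omega)$. The function $I(z)-(\rho z-\nu)$ is affine with coefficients $O(y)$, so it contributes only $o(\omega)$ to $\Pi({\rm M})-\Pi({\rm W})$. Subtracting the case ${\rm M}={\rm W}$ completes the proof. ∎

## S5. Construction of the ESS

This section proves Theorem 2 and the Corollary. Choose an interval $[t_-,t_+]\subset(0,\infty)$ whose interior contains $\kappa$ for every $\nu\in J$. Take ${\rm W}=\mathrm{MJ}(t\sqrt{e_2})$ with $t\in[t_-,t_+]$. A best reply, meaning a norm that maximizes $\Pi$, exists by compactness.

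In Steps 1 and 2, consider any sequence with $e_2\to0$ along which $(t,\nu)$ converges. All mutants eventually satisfy $\tilde y\ge e_2\ge\varepsilon^3$, as required in Lemmas 2 and 3.

**1. Location of best replies:** Here $\beta^2=2\rho-1$, and

$$\frac{\beta^2(2+q)}{2-q}=\frac{(2\rho-1)(1+\rho)}{3\rho-1}=\frac{(1-e_1)(1-4e_1)}{1-3e_1}.\tag{S11}$$

Thus Lemma 2(b) applies. A best reply earns at least $\Pi({\rm W})$, which tends to $\Pi_0$ by Lemma 2(a). It therefore satisfies $\tilde y\to0$ and $|\tilde\zeta|=o(\tilde y)$.

We may now use Lemma 3. The first term of (S8) is $O(y)$, and so is $\Psi(y,\eta)$. Hence

$$A_2\tilde y+A_3\tilde\eta/\tilde y\le O(y)+o(\omega).$$

The constants $A_2$ and $A_3$ are bounded away from zero on $J$, so $\tilde y+|\tilde\zeta|/\tilde y=O(\sqrt{e_2})$. Since also $\tilde\zeta_i\ge e_2$, the rescaled parameters

$$\tau=\tilde y/\sqrt{e_2},\qquad x_i=\tilde\zeta_i/e_2$$

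of all best replies eventually lie in a fixed box $[\tau_-,\tau_+]\times[1,x_+]^3$ with $\tau_->0$.

**2. Uniqueness of the best reply:** By Lemma 3, the holomorphic functions $\{\Pi({\rm M})-\Pi({\rm W})\}/\sqrt{e_2}$ of $(\tau,x)$ converge uniformly on compact subsets of $\mathcal S^4$. Up to an additive constant, their limit is

$$\Gamma(\tau,x)=A_1\frac{t\tau}{\beta^2t+\rho\tau}-A_2\tau-A_3\frac{2\rho x_1+(1-\rho)(x_2+x_3)}\tau.$$

By Cauchy's estimates, their derivatives converge uniformly on the real box. On this box, $\partial\Gamma/\partial x_i<0$ and $\partial^2\Gamma/\partial\tau^2<0$. The exact payoff eventually satisfies the same inequalities. Its maximizer is therefore unique and has $x=\mathbf 1:=(1,1,1)$. Its coordinate $\tau$ converges to the unique maximizer $\tau_0(t,\nu)$ of $\Gamma(\cdot,\mathbf 1)$.

The sequence was arbitrary. Thus, for all sufficiently small $e_2$, the best reply is a unique norm $\mathrm{MJ}(\tau_{e_2}(t,\nu)\sqrt{e_2})$ throughout $[t_-,t_+]\times J$, and $\tau_{e_2}\to\tau_0$ uniformly. As the unique maximizer of a continuous function on a compact set, the best reply is continuous in $t$.

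**3. Fixed point:** By (S7),

$$\frac{\partial\Gamma}{\partial\tau}(t,\mathbf 1)=\frac{2A_3}{t^2}-A_4=A_4\left(\frac{\kappa^2}{t^2}-1\right).$$

Condition (5) gives $A_4>0$, so $\tau_0(t,\nu)-t$ has the sign of $\kappa-t$. For small $e_2$, the intermediate value theorem gives $t^*$ with $\tau_{e_2}(t^*,\nu)=t^*$. The norm $\mathrm{MJ}(t^*\sqrt{e_2})$ is its own unique best reply, and hence a strict ESS. Uniform convergence gives $t^*-\kappa\to0$ uniformly on $J$. The cooperation rate follows from (3).

**4. Other action rules:** Suppose that a mutant intends to help good and bad recipients with probabilities $\alpha_{\rm G}$ and $\alpha_{\rm B}$. Let ${\rm M}^\dagger$ be its norm with the names G and B exchanged, so that $w$ becomes $-w$. In (4), the mutant's payoff is replaced by

$$\alpha_{\rm G}(1-\alpha_{\rm B})\Pi({\rm M})+(1-\alpha_{\rm G})\alpha_{\rm B}\Pi({\rm M}^\dagger)+\alpha_{\rm G}\alpha_{\rm B}\,\mathrm EI+(1-\alpha_{\rm G})(1-\alpha_{\rm B})(-\mathrm EI).$$

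The four weights sum to one. We have $\mathrm EI=\beta^2-\nu+o(1)$, so Lemma 2(b) gives $|\mathrm EI|<\Pi({\rm W})$ for small $e_2$. The mutant therefore earns less than W, unless $(\alpha_{\rm G},\alpha_{\rm B})=(1,0)$ and ${\rm M}={\rm W}$, or $(\alpha_{\rm G},\alpha_{\rm B})=(0,1)$ and ${\rm M}^\dagger={\rm W}$. This proves Theorem 2. ∎

**Proof of the Corollary:** The statement about MJ follows from Theorem 2 with $J=[0,\nu_1]$ for a small fixed $\nu_1>0$. For a deterministic wild-type, write $p=(1+z)/2\in[e_2,1-e_2]$. Then

$$I=\rho\{p(a^{\rm GC}-a^{\rm GD})+(1-p)(a^{\rm BC}-a^{\rm BD})\}-\nu.$$

Each of the two differences is $0$ or $\pm(1-2e_2)$. All four cases GC, BC, GD and BD occur with positive probability. Hence $p\equiv1-e_2$ only for ALLG, and $p\equiv e_2$ only for ALLB.

- If both differences are nonnegative and one is positive, then $I\ge\rho e_2(1-2e_2)-\nu>0$, and ALLG invades.
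- If both are nonpositive, then $I<0$, and ALLB invades unless it is the wild-type.
- If they have opposite signs, both maps fix $z=0$. Then $z\equiv0$ and $I=-\nu$, so ALLB invades. ∎

## S6. Necessity of the conditions

This section proves Theorem 3. Consider uninvadable norms with $\varepsilon\to0$. It suffices to prove each assertion along a further subsequence of an arbitrary subsequence.

### When action errors occur

Let $e_1>0$.

**1. Consensus is necessary:** If $\lim P/\varepsilon\le0$, Section S1 shows that $z\to0$ in probability. Then $\Pi({\rm W})\to0$ and $\Pi({\rm ALLB})\to\nu>0$, a contradiction. Thus $P\ge\gamma\varepsilon$ for some $\gamma>0$. By (2), this requires $e_1<1/4$.

**2. Mercy must dominate the other departures:** Let $\rho\mu\to\beta\in(0,1)$. By Theorem 1, $\Pi({\rm W})\to(1-\nu)\beta^2/\rho$. By Lemma 2(a), the mutant $\mathrm{MJ}(\sqrt\varepsilon)$ has limiting payoff $2(1-\nu)\beta^2/(1+\beta^2)$. Uninvadability therefore gives $\beta^2\ge2\rho-1$.

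On the other hand, (S1) gives $\rho^2\mu^2=2\rho-1-2\eta/Q$. Hence $\beta^2=2\rho-1$ and $|\zeta|=o(y)$. Comparison with ALLB now yields $\nu-\beta^2\le(1-\nu)\beta^2/\rho$. By (S11), this is the weak upper bound in (5).

**3. The amount of mercy:** For fixed $\lambda>0$, the mutant $(\tilde y,\tilde\zeta)=(\lambda y,\zeta)$ is eventually admissible, because $e_2=o(y)$. By Lemma 3, its gain $\Pi({\rm M})-\Pi({\rm W})$, divided by $y$, is

$$A_1\left(\frac\lambda{\beta^2+\rho\lambda}-\frac1{3\rho-1}\right)-A_2(\lambda-1)+A_3\frac\eta{y^2}\left(1-\frac1\lambda\right)+o\left(1+\frac\eta{y^2}\right).$$

If $\eta/y^2\to\infty$, the mutant with $\lambda=2$ invades. We may thus assume that $\eta/y^2\to\ell\in[0,\infty)$. The limiting gain must be maximal at $\lambda=1$. Its derivative there is $A_3\ell-A_4$, so $A_4=A_3\ell\ge0$. By (S7), this is the weak lower bound in (5).

**4. The form of the norm:** Suppose that $\nu>6e_1-1$, so that $\ell=A_4/A_3>0$. By Lemma 3, the mutant $\mathrm{MJ}(y)$ gains $A_3(\eta-2e_2)/y+o(y)$. Since every $\zeta_i\ge e_2$, uninvadability forces $\eta-2e_2=o(y^2)$. Therefore

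$$y^2/e_2\to2/\ell=\kappa^2,\qquad \zeta_i/e_2\to1.$$

With these limits, Lemma 3 gives the same holomorphic convergence as in Step 2 of Section S5, with $t=\kappa$. The mutant payoff is thus eventually strictly decreasing in each $\tilde\zeta_i$ on a box containing both W and $\mathrm{MJ}(y)$. Uninvadability forces ${\rm W}=\mathrm{MJ}(y)$.

### When action errors do not occur

Let $e_1=0$. We derive a contradiction. Put $\Lambda=\mathrm E[1-z]>0$, so that defection has probability $\Lambda/2$. This probability may be very small, so we estimate all errors relative to $\Lambda$.

**1. Stationarity with a relative error:** We have $d_+(z)=-2\zeta_1+(y+\zeta_1)(1-z)$ and $d_-=O(\varepsilon)$. Hence $\mathrm E|d_\sigma+2\zeta_1|=O(\varepsilon\Lambda)$. Also, $\mathrm E[\sigma z]=\mathrm Ez^2=1-O(\Lambda)$. Stationarity of $z^2$ gives

$$0=\mathrm E[2\sigma zd_\sigma+d_\sigma^2]=-4\zeta_1+4\zeta_1^2+O(\varepsilon\Lambda).$$

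Thus $e_2\le\zeta_1=O(\varepsilon\Lambda)$ and $\mathrm E|d_\sigma|=O(\varepsilon\Lambda)$. For any fixed smooth $f$, stationarity of $(1-z)f(z)$ now yields

$$\mathrm E[(1-z)f(z)]=\mathrm E\left[(1-z^2)\frac{f(z)+f(-z)}2\right]+O(\varepsilon\Lambda).\tag{S12}$$

In particular, $\mathrm E[1-z^2]=\Lambda(1+O(\varepsilon))$.

**2. A family of mutants:** Fix $S\in(0,1)$ and a small real number $T$. Take

$$\tilde y=1-S+T,\qquad \tilde\zeta_1=\tilde\zeta_2=e_2,\qquad \tilde\zeta_3=1-S-T.$$

Up to $O(e_2)$, the value of $1-w'$ is $(S-T)(1-w)$ after cooperation and $2-(S+T)(1-w)$ after defection. Taking expectations shows that $\mathrm E[1-w]=O(\Lambda)$.

Define $U(z)$ and $V(z)$ by the linear equations

$$U+T(U+zV)=-\nu,\qquad V-S(V+zU)=z.\tag{S13}$$

For small $T$, the solution is smooth on $[-1,1]$, with $U$ even and $V$ odd. The function $\phi=U+V$ satisfies

$$\phi(z)-(S-T)\frac{1+z}2\phi(z)+(S+T)\frac{1-z}2\phi(-z)=z-\nu.$$

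Stationarity of $(1-w)\phi(z)$, followed by (S12), gives

$$\mathrm E[(1-w)(z-\nu)]=\mathrm E[(1-z)\phi(-z)]+O(\varepsilon\Lambda)=\mathrm E[(1-z^2)U]+O(\varepsilon\Lambda).$$

Equation (S12) also gives $\mathrm E[(1-z)(z-\nu)]=-\nu\,\mathrm E[1-z^2]+O(\varepsilon\Lambda)$. Since $I(z)=z-\nu+O(\varepsilon)$, subtraction yields

$$\Pi({\rm M})-\Pi({\rm W})=\mathrm E[(1-z^2)(-\nu-U)]+O(\varepsilon\Lambda).$$

**3. One of these mutants invades:** From (S13), uniformly in $z$,

$$-\nu-U=T\left\{z^2\frac{1-\nu S}{1-S}-\nu\right\}+O(T^2).$$

Pass to a subsequence on which $\mathrm E[z^2(1-z^2)]/\Lambda\to\theta$. Dividing the mutant's gain by $\Lambda$ and using uninvadability, we obtain

$$T\left\{\theta\frac{1-\nu S}{1-S}-\nu\right\}\le O(T^2).$$

Both signs of $T$ are allowed. Hence $\theta(1-\nu S)=\nu(1-S)$ for every $S\in(0,1)$. Comparing coefficients gives $\theta=\nu$ and $\theta\nu=\nu$, which is impossible for $0<\nu<1$. This completes the proof of Theorem 3. ∎
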